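\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{False Discovery Rate Control for Position-Dependent Sequential
Testing: A Proof by Two Telescoping Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grandhi, Guo, Loh and Sarkar
that their position-dependent rejection-count procedure controls the
false discovery rate (FDR) under independence. Each true null
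hypothesis is assigned a two-valued factor whose conditional mean is at
least one. The factors at rejections multiply to at most one minus the
false discovery proportion, and those at non-rejections multiply to at
most $1/(1-\alpha)$. Both bounds are telescoping products, and taking
expectations proves the theorem. No outside result is used. The same
argument controls the FDR at data-dependent times and covers the
fixed-sequence procedure of Lynch, Guo, Sarkar and Finner.
\end{abstract}

\section{Introduction}
\label{s:intro}

When hypotheses come in a fixed order, an investigator often has to
decide on each one before seeing the evidence for the next. The false
discovery rate (FDR) of \citet{BH1995} remains a natural error criterion
in this setting. Its control then depends on how quickly the testing
level may grow as discoveries accumulate.

Several answers are known. The online LOND rule makes the level
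proportional to one plus the number of earlier rejections
\citep{JM2015}. For a finite sequence of independent tests,
\citet{LGSF2017} give nonlinear thresholds for a procedure that ends at
its $K$th non-rejection. \citet{GGLS2026} show that all $m$ hypotheses
can be tested with $K$ replaced by $m$ minus the current number of
rejections. This is their Theorem~1, and it is the result we reprove.
Their other three theorems concern different procedures under
dependence, already have short proofs, and are not treated here.

The only earlier proof of this theorem that we know is the original one.
Like that of \citet{LGSF2017}, it is additive. It expands the false
discovery proportion (FDP) into increments between successive
rejections, corrects them by a potential function, and bounds the
corrected increments in six cases.

Our proof is multiplicative. We write down a product $M$, with one
factor for each true null, such that
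\begin{equation}
\E[M]\ge1
\qquad\text{and}\qquad
(1-\alpha)M\le1-\FDP\quad\text{on every sample path}.
\label{eq:idea}
\end{equation}
These two facts give $\FDR\le\alpha$ at once. The first comes from the
identity $(a-1)+(b+1)=a+b$, and the second from two telescoping
products. The second also holds at all testing times simultaneously.
We thereby obtain FDR control under data-dependent stopping, which the
guarantees of \citet{GGLS2026} do not cover.

Section~\ref{s:setup} fixes notation and describes the closest earlier
arguments. Section~\ref{s:procedure} states the theorem and two
extensions, and Section~\ref{s:discussion} discusses their scope.
Appendix~\ref{app:main} contains the whole proof of the theorem, and
Appendix~\ref{app:extensions} proves the extensions.

\section{Problem Formulation and Related Work}
\label{s:setup}

\subsection{Testing framework, notation, and error criteria}

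Fix $m\ge1$ and $\alpha\in(0,1)$. Hypotheses $H_1,\ldots,H_m$, with
$p$-values $P_1,\ldots,P_m$, are tested in this order, and $I_0$ is the
unknown set of indices of the true nulls. Put
$\F_i=\sigma(P_1,\ldots,P_i)$, with $\F_0$ trivial. Given an
$\F_{i-1}$-measurable threshold $T_i$, the indicator that $H_i$ is
rejected is $D_i=\mathbf1\{P_i\le T_i\}$. The numbers of rejections,
false rejections, and non-rejections in the first $t$ tests are
\[
R_t=\sum_{i\le t}D_i,\qquad
V_t=\sum_{i\le t,\ i\in I_0}D_i,\qquad
A_t=t-R_t.
\]
All three vanish at $t=0$. The error criteria are
\[
\FDP(t)=\frac{V_t}{\max\{R_t,1\}},\qquad \FDR=\E[\FDP(m)].
\]

\subsection{Validity and dependence conditions}

The $p$-values are \emph{marginally valid} if $\Pr(P_i\le u)\le u$ for
all $i\in I_0$ and $u\in[0,1]$. They are \emph{conditionally valid} if
$\Pr(P_i\le u\mid\F_{i-1})\le u$ almost surely for all such $i$ and $u$.
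Mutually independent, marginally valid $p$-values are conditionally
valid, because $P_i$ is then independent of $\F_{i-1}$.

Every threshold below takes finitely many values. Applying conditional
validity on each event $\{T_i=u\}\in\F_{i-1}$ gives
\begin{equation}
\Pr(D_i=1\mid\F_{i-1})\le T_i,\qquad i\in I_0.
\label{eq:valid}
\end{equation}
This is the only property of the $p$-values that we use.

\subsection{Technical connections with earlier work}

\paragraph{Potential-function proofs.}
\citet[Appendix~B]{GGLS2026} adapt the decomposition by successive
rejections of \citet[Theorem~4.2]{LGSF2017}. Two features of their paper
suggested a multiplicative argument. First, after $j$ tests and $k<m$
rejections, one minus the sum of the FDP and their potential factors as
$\{1-\FDP(j)\}\{1-\alpha(m-j)/(m-k)\}$. Second, their Remark~4 uses a
telescoping product to compute the probability of no rejection under the
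global null. Our bound \eqref{eq:nonrej} extends that calculation to
every rejection history.

\paragraph{Products over true nulls and time-uniform control.}
Multiplicative supermartingales built from the true nulls are an
established route to high-probability FDP bounds \citep{KR2020,FR2024}.
Those arguments bound the upper tail of the product, whereas we need only
a lower bound on its mean. The criterion $\E[\max_t\FDP(t)]$ in
Corollary~\ref{cor:sup} is the SupFDR of \citet{XR2022}; see
\citet{FXR2024} for SupFDR bounds for other online procedures.

\section{Generalized Fixed-Sequence Procedures}
\label{s:procedure}

\subsection{The Position-Dependent Procedure under Independence}

\begin{procedure}[Position-dependent rule of \citealp{GGLS2026}]
\label{proc:main}
Test all $m$ hypotheses in order, rejecting $H_i$ if $P_i\le T_i$, where
\begin{equation}
T_i=\frac{(R_{i-1}+1)\alpha}{i\alpha+(m-R_{i-1})(1-\alpha)}.
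\label{eq:threshold}
\end{equation}
\end{procedure}

\begin{theorem}[FDR control under independence; \citealp{GGLS2026}]
\label{thm:main}
If $P_1,\ldots,P_m$ are mutually independent and marginally valid, then
Procedure~\ref{proc:main} satisfies $\FDR\le\alpha$, whatever the set
$I_0$ and the distributions of the false-null $p$-values.
\end{theorem}

Appendix~\ref{app:main} proves the theorem by establishing the two
inequalities in \eqref{eq:idea}.

\begin{remark}[An urn interpretation]
The threshold \eqref{eq:threshold} has the form $a/(a+b)$ with
$a=R_{i-1}+1$. It is the chance of drawing ``reject'' from an urn that
gives weight $a$ to rejection and weight $b$ to non-rejection. Move one
unit of weight from the first outcome to the second. The likelihood
ratio of the new urn to the old one is $(a-1)/a$ at a rejection and
$(b+1)/b$ at a non-rejection. These are the factors of $M$.
\end{remark}

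\begin{remark}[Comparison with the original proof]
The original proof uses three lemmas: an expansion of the FDR over random
rejection times, a bound on the corrected increments, and a summation
identity for the potential. The increment bound treats the first, the
intermediate, and the $m$th rejection separately, each for a true and for
a false null. The intermediate cases require further rational identities
and sign checks. None of these steps is needed here. False nulls
contribute no factor to $M$, and a single conditional expectation handles
every true null.
\end{remark}

\subsection{FDR Control at Data-Dependent Times}

\begin{corollary}[Control of the largest FDP]
\label{cor:sup}
For conditionally valid $p$-values, Procedure~\ref{proc:main} satisfies
\[
\E\Bigl[\max_{1\le t\le m}\FDP(t)\Bigr]\le\alpha.
\]
Hence $\E[\FDP(\tau)]\le\alpha$ for every random time
$\tau\in\{1,\ldots,m\}$.
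\end{corollary}

For this procedure, the result strengthens the deterministic-time bound
of \citet[Corollary~1]{GGLS2026}. The argument also applies when the
number of non-rejections is capped.

\begin{corollary}[Stopping at the $K$th non-rejection]
\label{cor:K}
Fix $K\in\{1,\ldots,m\}$. Let either $K_i=K$ for all $i$, or
$K_i=\min\{K,m-R_{i-1}\}$ for all $i$. Test with thresholds
\[
T_i=\frac{(R_{i-1}+1)\alpha}{i\alpha+K_i(1-\alpha)}
\]
up to the position $\tau$ of the $K$th non-rejection, with $\tau=m$ if
there is no such position. For conditionally valid $p$-values,
$\E[\max_{1\le t\le\tau}\FDP(t)]\le\alpha$.
\end{corollary}

The first choice of $K_i$ recovers Theorem~4.2 of \citet{LGSF2017}. The
second has thresholds at least as large, and it reduces to
Procedure~\ref{proc:main} when $K=m$. Both corollaries are proved in
Appendix~\ref{app:extensions}.

\section{Discussion and Conclusions}
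\label{s:discussion}

The proof explains both appearances of the rejection count in
\eqref{eq:threshold}. The number $R_{i-1}+1$ is the rank that $H_i$ would
have among the rejections, and this makes the first product telescope.
The number $m-R_{i-1}$ is an upper bound, known before the $i$th test, on
the eventual number of non-rejections, and this controls the second
product. The constant $K$ of \citet{LGSF2017} is another such bound, so
one proof serves both procedures.

Conditional validity cannot be weakened to marginal validity. As in
\citet[Remark~4.1]{LGSF2017}, take $m=2$, two true nulls, $P_1$ uniform,
and $P_2=1-P_1$. For $\alpha\le1/2$, the FDR of Procedure~\ref{proc:main}
is then $\alpha/(2-\alpha)+\alpha/2>\alpha$.

\appendix

\section{Proof of the position-dependent independence result}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=(1-\alpha)/\alpha$. Since $i=(R_{i-1}+1)+A_{i-1}$, the
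threshold \eqref{eq:threshold} is
\[
T_i=\frac{a_i}{a_i+b_i},\qquad\text{where}\quad
a_i=R_{i-1}+1,\quad b_i=A_{i-1}+\lambda(m-R_{i-1})>0.
\]
Both $a_i$ and $b_i$ are $\F_{i-1}$-measurable. Define
\[
X_i=\begin{cases}
(a_i-1)/a_i,&D_i=1,\\
(b_i+1)/b_i,&D_i=0,
\end{cases}
\qquad\qquad M=\prod_{i\in I_0}X_i,
\]
with empty products equal to one.

\medskip\noindent\emph{The mean.}
The factor $X_i$ takes its smaller value when $D_i=1$. For $i\in I_0$,
\eqref{eq:valid} therefore gives
\[
\E[X_i\mid\F_{i-1}]
\ge T_i\,\frac{a_i-1}{a_i}+(1-T_i)\,\frac{b_i+1}{b_i}
=\frac{(a_i-1)+(b_i+1)}{a_i+b_i}=1.
\]
Each $X_i$ is nonnegative, bounded, and $\F_i$-measurable. Removing the
factors of $M$ by conditioning, from the last to the first, yields
$\E[M]\ge1$.

\medskip\noindent\emph{Rejections.}
The $k$th rejection has factor $(k-1)/k$, which increases with $k$. The
product over the $V_m$ false rejections is thus at most the product over
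the last $V_m$ rejections:
\begin{equation}
\prod_{i\in I_0:\,D_i=1}X_i
\le\prod_{k=R_m-V_m+1}^{R_m}\frac{k-1}{k}
=1-\FDP(m).
\label{eq:rej}
\end{equation}

\medskip\noindent\emph{Non-rejections.}
Let $N=m-R_m$ be the total number of non-rejections. Since
$m-R_{i-1}\ge N$, the $k$th non-rejection has $b_i\ge k-1+\lambda N$.
Every non-rejection has a factor greater than one, so including all $N$
of them gives, for $N\ge1$,
\begin{equation}
\prod_{i\in I_0:\,D_i=0}X_i
\le\prod_{k=1}^{N}\frac{k+\lambda N}{k-1+\lambda N}
=\frac{N+\lambda N}{\lambda N}
=\frac1{1-\alpha}.
\label{eq:nonrej}
\end{equation}
For $N=0$ the left side is one, so the bound $1/(1-\alpha)$ still holds.

\medskip
Multiplying \eqref{eq:rej} and \eqref{eq:nonrej} gives
$(1-\alpha)M\le1-\FDP(m)$ on every sample path. Hence
\[
1-\alpha\le(1-\alpha)\,\E[M]\le1-\FDR.\qedhere
\]
\end{proof}

\section{Proofs for data-dependent times}
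\label{app:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
The bound $\E[M]\ge1$ used only \eqref{eq:valid}. Fix a sample path and
$t\le m$. Rejection factors lie in $[0,1]$, so deleting those with $i>t$
cannot decrease the left side of \eqref{eq:rej}. The remaining factors
belong to $V_t$ of the first $R_t$ rejections, so their product is at most
\[
\prod_{k=R_t-V_t+1}^{R_t}\frac{k-1}{k}=1-\FDP(t).
\]
Together with \eqref{eq:nonrej}, this gives
$(1-\alpha)M\le1-\max_t\FDP(t)$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
For $i\le\tau$, define $X_i$ as before but with
$b_i=A_{i-1}+\lambda K_i>0$, so that again $T_i=a_i/(a_i+b_i)$. For
$i>\tau$, put $X_i=1$. Because $\{i\le\tau\}\in\F_{i-1}$, we still have
$\E[X_i\mid\F_{i-1}]\ge1$ for $i\in I_0$, and so $\E[M]\ge1$.

Let $N=\tau-R_\tau$. For $i\le\tau$, both $N\le K$ and $N\le m-R_{i-1}$
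hold, so $N\le K_i$. Thus \eqref{eq:nonrej} holds for the non-rejections
among the first $\tau$ tests. As in the preceding proof, the factors at
false rejections multiply to at most $1-\FDP(t)$ for every $t\le\tau$.
Therefore $(1-\alpha)M\le1-\max_{t\le\tau}\FDP(t)$, and the claim follows
on taking expectations.
\end{proof}

\end{document}
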